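\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{conditions}{Conditions}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Shrink}{Shrink}

\title{\bf A First-Step Proof for Quantile Slice Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Heiner, Johnson, Christensen and Dahl
that underlies quantile slice sampling: a simple slice sampler with generalized
shrinkage is reversible, and it is uniformly ergodic when the function defining
the slices is bounded. The proof examines only the first proposal. If accepted,
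that proposal is an independent draw from the slice. If rejected, it cuts the
interval into pieces on which the same procedure begins again. Detailed balance
follows by induction from one identity. We need no joint density for the
rejected points, no comparison of forward and backward runs, and no change of
variables. The same induction covers shrinkage on hyperrectangles. We also
verify that the shrinkage loop terminates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The shrinkage procedure of \citet{neal2003} finds a point in an unknown set $A$
by narrowing an interval around the current state after each rejected proposal.
\citet{heiner2024} allow the proposals to come from a general distribution $F$
and build their quantile slice sampler on this extension. In this article, we
derive the validity of their sampler from a single identity. For
$B,C\subseteq A$, let $M_I(B,C)$ be the $F$-mass that the procedure carries from
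$B\cap I$ to $C$ when it begins with the interval $I=(a,b]$. Conditioning on the
first proposal $z$ gives
\begin{equation}
\label{eq:idea}
M_I(B,C)=\frac{F(B\cap I)\,F(C\cap I)}{F(I)}
+\int_{I\setminus A}\big[M_{(a,z]}(B,C)+M_{(z,b]}(B,C)\big]
\frac{F(\diff z)}{F(I)}\, .
\end{equation}
The first term is symmetric in $B$ and $C$. The second is made of quantities of
the same kind as the left side, with one proposal already spent. Induction on
the number of proposals therefore yields $M_I(B,C)=M_I(C,B)$, which is detailed
balance.

Slice sampling applies to a target written as
$\Pi(\diff x)\propto\Lk(x)F(\diff x)$. From state $x$, one draws a level $v$
uniformly on $(0,\Lk(x))$ and then moves within the slice
$A_v=\{y:\Lk(y)>v\}$. The \textit{simple} slice sampler makes this move by an
exact draw from $F$ restricted to $A_v$ \citep{roberts1999}, and is uniformly
ergodic for bounded $\Lk$ \citep{mira2002}. \textit{Hybrid} samplers replace the
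exact draw with a Markov step, such as shrinkage. The main theorem of
\citet[Proposition 2]{heiner2024} states that this replacement retains
reversibility and uniform ergodicity. Reversibility is the substantial part,
because a rejection can discard some of the slice, and what it discards depends
on $x$.

We know of two earlier routes to reversibility, and both work with the entire
history of a run. \citet[Section 4.3]{neal2003} pairs each run from $x$ to $y$
with an equally likely run from $y$ to $x$; \citet{murray2010} argue similarly
on ellipses. This is the shorter route. Written out, it requires the joint
density of any number of rejected points, a geometric check that the two runs
pass through the same intervals, and an integration over all such runs.
\citet{heiner2024} carry out these steps for intervals and again for
hyperrectangles. They reach their main theorem through additional lemmas on the
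probability integral transform and a lemma of \citet{latuszynski2024}. The second
route is that of \citet{hasenpflug2025}, who treat open subsets of a circle.
They construct an unstopped chain of intervals, find the conditional law of the
starting point given that chain, and then introduce a stopping time.
\citet{durmus2023} transfer their result to intervals.

Our argument uses one proposal and one geometric fact: the pieces of a cut
interval partition it. Conditioning on a first step is of course a classical
device, and \citet{yallup2026} and \citet{campbell2026} use recursions of this
type to calculate the cost of shrinkage when the slice is a single interval. The
step we have not seen elsewhere is to integrate the recursion over the current
state. This replaces the state-dependent choice of one piece with the sum over
both pieces in \eqref{eq:idea}. The remaining ingredients are known, and we prove
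them in place. The minorization follows \citet{mira2002} and
\citet{heiner2024}, its use is Doeblin's, and the termination argument follows
\citet[Lemma 2.7]{hasenpflug2025}.

Section \ref{sec:recursion} writes the shrinkage procedure recursively and
states the main result, Proposition \ref{prop:main}. Section \ref{sec:QSS}
applies it to the quantile slice sampler, Section \ref{sec:multi} treats
hyperrectangles, and Section \ref{sec:discussion} offers closing remarks. Proofs
are collected in the appendix, where Section \ref{app:main} is the complete
proof of the main result.

\section{Recursion simplifies the analysis of shrinkage}
\label{sec:recursion}

Let $F$ be a probability distribution on $\R^D$, and write
$F_E=F(\cdot\cap E)/F(E)$ when $F(E)>0$. All sets and functions are taken to be
measurable. The main result has $D=1$. There, a \textit{bracket} is an interval
$I=(a,b]\cap\R$, possibly unbounded or empty, and a point $z\in I$ cuts it into
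the two brackets
\[
\cut(I,z)=\big\{\, I\cap(-\infty,z],\ \ I\cap(z,\infty) \,\big\}.
\]
For general $D$, a bracket is a product of $D$ such intervals, and $\cut(I,z)$
consists of the $2^D$ brackets obtained by cutting every side at the
corresponding coordinate of $z$. In either case, each point of $I$ lies in
exactly one piece.

\subsection{Reversibility of the shrinkage procedure}
\label{sec:shrink}

Fix an acceptance set $A$. Algorithm \ref{alg:shrink} describes shrinkage from
an arbitrary bracket. When $D=1$ and $F$ is continuous, $\Shrink(x,\R)$ is
Algorithm 1 of \citet{heiner2024}. Indeed, keeping the piece that contains $x$
moves the left endpoint to $z$ if $z<x$ and moves the right endpoint otherwise.
Trimming the initial bracket to the range of the support, as they do, does not
affect the proposals.

\begin{algorithm}[ht]
\caption{$\Shrink(x,I)$, for a bracket $I$ and a current state $x\in I$.}
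\label{alg:shrink}
\begin{enumerate}
\item Draw a proposal $z\sim F_I$.
\item If $z\in A$, return $z$.
\item Otherwise, return $\Shrink(x,J)$, where $J$ is the piece in $\cut(I,z)$
that contains $x$.
\end{enumerate}
\end{algorithm}

We say that a run \textit{fails} if it continues forever or reaches a bracket
with $F(I)=0$. Let $K_A(x,C)$ be the probability that $\Shrink(x,\R^D)$ returns
a point of $C$. The following result holds whether or not failure is possible.
Section \ref{app:shrink} contains the proof.

\begin{proposition}
\label{prop:shrink}
For every distribution $F$ on $\R^D$ and all sets $A$, $B$ and $C$,
\[
\int_{A\cap B}K_A(x,C)\,F(\diff x)=\int_{A\cap C}K_A(x,B)\,F(\diff x)\, .
\]
In particular, $K_A$ is $F_A$-reversible whenever $F(A)>0$.
\end{proposition}

Proposition 1 of \citet{heiner2024} also asserts that $K_A$ itself is uniformly
ergodic. The main result does not depend on that assertion, which needs a small
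qualification concerning failed runs. We state and prove it in Section
\ref{app:sets}.

\subsection{Slice sampling with shrinkage}
\label{sec:slice}

We work under the following assumptions.

\begin{conditions}
\label{cond}
The distribution $F$ on $\R$ has closed support $\Sp_F$. The function
$\Lk:\R\to[0,\infty)$ vanishes outside $\Sp_F$, and its restriction to $\Sp_F$
is lower semicontinuous. The constant $c=\int\Lk\,\diff F$ is positive and
finite.
\end{conditions}

The target is $\Pi(\diff x)=c^{-1}\Lk(x)F(\diff x)$, on the state space
$\Sp=\{\Lk>0\}$. This includes the setting of \citet{heiner2024}, who further
assume that $F$ has a density and a computable inverse distribution function.
The hybrid sampler draws $v$ uniformly on $(0,\Lk(x))$ and then runs Algorithm
\ref{alg:shrink} from the whole space with $A=A_v$. Its transition kernel is
\begin{equation}
\label{eq:kernel}
K(x,C)=\frac{1}{\Lk(x)}\int_0^{\Lk(x)}K_{A_v}(x,C)\,\diff v\, ,
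\qquad x\in\Sp .
\end{equation}
The next statement is Proposition 2 of \citet{heiner2024}, with termination and
the rate of convergence made explicit. We prove it in Section \ref{app:slice}.

\begin{proposition}
\label{prop:main}
Under Conditions \ref{cond}, the following hold.
\begin{enumerate}
\item[i)] From every $x\in\Sp$, the sampler almost surely returns a point of
$\Sp$, so that $K$ is a Markov kernel on $\Sp$.
\item[ii)] $K$ is $\Pi$-reversible.
\item[iii)] If $m=\sup\Lk<\infty$, then $K$ is uniformly ergodic. Specifically,
\[
\sup_{x\in\Sp}\,\sup_C\,\big|K^t(x,C)-\Pi(C)\big|\le(1-c/m)^t,
\qquad t=1,2,\ldots
\]
\end{enumerate}
\end{proposition}

\section{Quantile slice sampler}
\label{sec:QSS}

Let $g$ be an unnormalized version of the target density $\pi$. Let $\hat\pi$ be
a pseudo-target density, positive wherever $g$ is, with distribution function
$\widehat\Pi$. The quantile slice sampler \citep[Algorithm 2]{heiner2024} is the
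case $F=\widehat\Pi$ and $\Lk=h=g/\hat\pi$ of \eqref{eq:kernel}, with proposals
generated by inversion. To see this, let $u$ be uniform on
$(\widehat\Pi(a),\widehat\Pi(b))$ and put $z=\widehat\Pi^{-1}(u)$. Then $z$ has
law $F_{(a,b]}$ and $\widehat\Pi(z)=u$. The tests $u<\widehat\Pi(x)$ and $z<x$
agree outside the null event $u=\widehat\Pi(x)$, so both algorithms keep the
same piece. Thus, when $h$ satisfies Conditions \ref{cond}, the sampler is
reversible. If $h$ is also bounded, it converges uniformly at rate at most
$1-1/\sup(\pi/\hat\pi)$.

\section{Multivariate sampling}
\label{sec:multi}

When $F$ is uniform on $(0,1)^D$, Algorithm \ref{alg:shrink} is the
hyperrectangle procedure of \citet[Figure 8]{neal2003}, begun on the unit cube.
Proposition \ref{prop:shrink} already covers this case. To recover Proposition 3
of \citet{heiner2024}, we need only check termination, which we do in Section
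\ref{app:multi}.

\begin{proposition}
\label{prop:multi}
Let $F$ be uniform on $(0,1)^D$, and let $\Lk:(0,1)^D\to[0,\infty)$ be lower
semicontinuous with $0<c=\int\Lk\,\diff F<\infty$. Define $\Pi$, $\Sp$ and $K$
as in Section \ref{sec:slice}. Then all three conclusions of Proposition
\ref{prop:main} hold.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Seen from one starting point, a rejection throws away part of the bracket. Seen
from all starting points together, it only divides them into groups, each of
which continues in its own piece. Identity \eqref{eq:idea} expresses this second
view. It reduces shrinkage to three familiar facts: an independent draw is
reversible, reversible moves on the cells of a partition combine into a
reversible move, and mixtures with state-independent weights preserve
reversibility. For this reason, the shape of the slice, the dimension, and the
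form of $F$ play no role in detailed balance. Semicontinuity serves only to make
the loop end from every state, and the probability integral transform serves
only to generate proposals.

The argument uses an initial bracket that is the same for all states, as it is
in quantile slice sampling. Brackets found by stepping out or doubling depend on
the state and require the additional reasoning given by \citet{neal2003}.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{proposition}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theproposition}{A\arabic{proposition}}

\section{Proofs of the propositions in Section \ref{sec:recursion}}
\label{app:main}

All integrands below are nonnegative, so Tonelli's theorem justifies each
exchange of integrals.

\subsection{Proof of Proposition \ref{prop:shrink}}
\label{app:shrink}

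\noindent\textbf{Proof}:
Let $P_{n,I}(x,C)$ be the probability that $\Shrink(x,I)$ returns a point of $C$
within $n$ proposals, and set it to $0$ for $x\notin I$. If $F(I)>0$,
conditioning on the first proposal gives
\begin{equation}
\label{eq:first}
P_{n+1,I}(x,C)=1\{x\in I\}\,F_I(A\cap C)
+\int_{I\setminus A}\ \sum_{J\in\cut(I,z)}P_{n,J}(x,C)\,F_I(\diff z)\, ,
\end{equation}
because only the piece containing $x$ contributes to the sum.\footnote{By
induction from $P_{0,I}=0$, \eqref{eq:first} also shows that $P_{n,I}(x,C)$ is
jointly measurable in $x$, the endpoints of $I$ and, when $A=A_v$, the level
$v$.}
Put $M_{n,I}(B,C)=\int_{A\cap B}P_{n,I}(x,C)\,F(\diff x)$. Integrating
\eqref{eq:first} over $x\in A\cap B$ yields
\begin{equation}
\label{eq:flow}
M_{n+1,I}(B,C)=\frac{F(A\cap B\cap I)\,F(A\cap C\cap I)}{F(I)}
+\int_{I\setminus A}\ \sum_{J\in\cut(I,z)}M_{n,J}(B,C)\,F_I(\diff z)\, .
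\end{equation}
We have $M_{n,I}=0$ if $n=0$ or $F(I)=0$. By \eqref{eq:flow} and induction on
$n$, every $M_{n,I}$ is therefore symmetric in $B$ and $C$. Take $I=\R^D$ and
let $n\to\infty$. Since $P_{n,\R^D}$ increases to $K_A$, monotone convergence
gives the result.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:slice}

\noindent\textbf{Proof}:
i) Let $0<v<\Lk(x)$. By lower semicontinuity, some open interval $G\ni x$
satisfies $G\cap\Sp_F\subseteq A_v$, and $F(G)>0$ because $x\in\Sp_F$. Almost
surely no rejected proposal lies in $G$, so $G$ is never cut and every bracket
of the run contains it. Given the past, each proposal is thus accepted with
probability at least $F(G)$. Hence the run almost surely returns a point of
$A_v\subseteq\Sp$.

\medskip
\noindent ii) For $B,C\subseteq\Sp$, \eqref{eq:kernel} gives
\[
\int_B K(x,C)\,\Pi(\diff x)
=\frac1c\int_0^\infty\!\int_{A_v\cap B}K_{A_v}(x,C)\,F(\diff x)\,\diff v\, ,
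\]
which is symmetric in $B$ and $C$ by Proposition \ref{prop:shrink}. Taking
$B=\Sp$ and using i) shows that $\Pi K=\Pi$.

\medskip
\noindent iii) The first proposal alone gives $K_A(x,C)\ge F(A\cap C)$. With
$\varepsilon=c/m$, it follows that
\[
K(x,C)\ \ge\ \int_C\min\Big\{1,\frac{\Lk(y)}{\Lk(x)}\Big\}F(\diff y)
\ \ge\ \int_C\frac{\Lk(y)}{m}\,F(\diff y)\ =\ \varepsilon\,\Pi(C)\, .
\]
So $R(x,\cdot)=K(x,\cdot)-\varepsilon\Pi$ is a nonnegative kernel of total mass
$1-\varepsilon$. For any finite signed measure $\mu$ of total mass zero,
$\mu K=\mu R$, and this measure again has total mass zero. Therefore
\begin{equation}
\label{eq:doeblin}
K^t(x,\cdot)-\Pi=(\delta_x-\Pi)K^t=\delta_xR^t-\Pi R^t .
\end{equation}
Both measures on the right are nonnegative with total mass $(1-\varepsilon)^t$,
so they differ by at most that amount on any set.
\hfill$\square$

\section{Proof of Proposition \ref{prop:multi}}
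\label{app:multi}

\noindent\textbf{Proof}:
Let $0<v<\Lk(x)$. The slice $A_v$ is open, so it contains
$\prod_{d}(x_d-\eta,x_d+\eta)$ for some $\eta\in(0,1)$. Given the past, each
proposal is uniform on a box whose $d$th side contains $x_d$ and has some length
$\ell_d\in(0,1]$. Its coordinates are independent, and the $d$th falls within
$\eta$ of $x_d$ with probability at least $\min(\eta,\ell_d)/\ell_d\ge\eta$.
Each proposal is thus accepted with conditional probability at least $\eta^D$,
which proves i). The proofs of ii) and iii) in Section \ref{app:slice} use only
i), \eqref{eq:kernel} and Proposition \ref{prop:shrink}, and apply unchanged.
\hfill$\square$

\section{Shrinkage on an arbitrary set}
\label{app:sets}

This section is not needed for Propositions \ref{prop:shrink}--\ref{prop:multi}.
It treats uniform ergodicity of $K_A$ for a general set $A$, where runs from
exceptional points can fail. For example, let $F$ be uniform on $(0,1)$, with
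$A=\{1/4\}\cup(1/2,1)$ and $x=1/4$. If the first proposal falls in $(1/4,1/2)$,
then almost surely no later proposal is accepted.
\citet[Example 2.2]{hasenpflug2025} describe the same obstruction for elliptical
slice sampling. One must therefore exclude such starting points or assign an
outcome to failed runs. Either remedy suffices.

\begin{proposition}
\label{prop:sets}
Let $F$ be a distribution on $\R^D$, let $F(A)>0$, and let
$A^*=\{x\in A:K_A(x,A)=1\}$. Then $F(A\setminus A^*)=0$, $K_A$ is a Markov
kernel on $A^*$, and
\[
\sup_C\big|K_A^t(x,C)-F_A(C)\big|\le\big(1-F(A)\big)^t,
\qquad x\in A^*,\quad t=1,2,\ldots
\]
If a failed run is defined to return its starting point, the resulting kernel is
$F_A$-reversible and satisfies this bound for every $x\in A$.
\end{proposition}

\noindent\textbf{Proof}:
Let $N$ be the index of the accepted proposal, with $N=\infty$ for a failed run.
Put
\[
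T_{n,I}=\int_{A\cap I}\E_{x,I}[\min(N,n)]\,F(\diff x)\, ,
\]
where $\E_{x,I}$ refers to $\Shrink(x,I)$. We claim that $T_{n,I}\le F(I)$. This
is clear if $n=0$ or $F(I)=0$. For $F(I)>0$, conditioning on the first proposal
as in \eqref{eq:flow} and using the induction hypothesis gives
\[
T_{n+1,I}=F(A\cap I)+\int_{I\setminus A}\ \sum_{J\in\cut(I,z)}T_{n,J}\,F_I(\diff z)
\le F(A\cap I)+F(I)\,F_I(I\setminus A)=F(I)\, .
\]
Monotone convergence now gives $\int_A\E_{x,\R^D}[N]\,F(\diff x)\le1$, so
$F(A\setminus A^*)=0$.

By \eqref{eq:first} and induction, $F(C)=0$ implies $K_A(x,C)=0$ for every $x$.
Hence $K_A(x,A^*)=1$ for $x\in A^*$. On $A^*$, the kernel $K_A$ preserves $F_A$
by Proposition \ref{prop:shrink}, and the first proposal gives
$K_A(x,\cdot)\ge F(A)\,F_A$. The bound follows from \eqref{eq:doeblin} with
$K=K_A$, $\Pi=F_A$ and $\varepsilon=F(A)$.

Finally, returning $x$ after a failure adds $(1-K_A(x,A))\delta_x$ to
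$K_A(x,\cdot)$. The result is a Markov kernel on all of $A$ with the same
minorization. It differs from $K_A$ only on an $F$-null set of starting points,
so it remains reversible, and \eqref{eq:doeblin} applies for every $x\in A$.
\hfill$\square$

\end{document}
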